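# Note on the Exact Penalty Threshold of Linearized ADMM for Reweighted Sparse Hyperspectral Unmixing and Its Removal by Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse hyperspectral unmixing with a concave regularizer is often solved by an ADMM that linearizes, or reweights, the regularizer at every iteration. Let $\rho$ be the penalty parameter and $L$ the Lipschitz constant of the gradient of the data term. Ozawa's convergence analysis requires $\rho>3L$, and general splitting theory requires $\rho>L$. We prove that the exact threshold is $(\sqrt{17}-1)L/4$. We then show how to remove the restriction. If the weights are evaluated at a running average of the iterates with rate $\theta$, the exact threshold is the solution of $L/\rho-\rho/L=1/\theta-1/2$. In particular, $\theta=\rho/(\rho+L)$ gives convergence for every $\rho>0$. These results cover nonseparable regularizers and do not depend on their curvature. Below each threshold, a problem with a single pixel has an attracting cycle.

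## 1 Introduction

Hyperspectral unmixing estimates how much of each material, or endmember, is present in each pixel of an image. When the candidate spectra come from a large dictionary, few of them are active, and the estimate is regularized to be sparse [3]. A common solver is the alternating direction method of multipliers (ADMM) with weighted $L_1$ shrinkage, where the weights are refreshed at every iteration.

With fixed weights the problem is convex, and any penalty parameter $\rho>0$ is admissible [4]. With changing weights, Ozawa [1, 2] analyzed convergence for large $\rho$. The required value is proportional to the largest eigenvalue of the Gram matrix of the dictionary, which is large when the dictionary contains many similar spectra.

This note determines how much of that restriction is necessary. We find the exact threshold for the algorithm of [1], for both convex and nonconvex data terms. For convex data terms, we also find the exact threshold when the weights are computed from a running average. It tends to zero with the averaging rate, so one extra line in the algorithm makes every $\rho>0$ admissible without an inner loop.

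## 2 Preliminary and related work

Let $\mathbf M\in\mathbb R^{B\times N}$ be an image with $B$ bands and $N$ pixels, and let $\mathbf S\in\mathbb R^{B\times D}$ be a dictionary. The abundance matrix is estimated from

$$\min_{\mathbf X}\ \tfrac12\|\mathbf M-\mathbf S\mathbf X\|_F^2+\mu\varphi(\mathbf X)\quad\text{s.t.}\quad \mathbf X\ge0,\tag{1}$$

where $\mu>0$. Absolute values are unnecessary in $\varphi$ because $\mathbf X\geq0$. The gradient of the data term has Lipschitz constant $L=\|\mathbf S\|_2^2$. Reweighting [5] replaces a concave $\varphi$ by its tangent at the current estimate.

Most analyses of nonconvex ADMM show that the augmented Lagrangian decreases for large $\rho$; see [6]. Suppose first that the nonconvex term is handled by its exact proximal map. For a convex data term, Themelis and Patrinos [7] obtain the condition $\rho>L$, which is tight when the second term is arbitrary. The recent analysis of weakly convex regularizers by Mei et al. [8] requires $\rho$ to exceed both $\sqrt2L$ and the weak convexity modulus.

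For reweighted ADMM, Sun et al. [9] treat separable regularizers and large $\rho$. Ozawa [1, Proposition 1] allows regularizers that are concave in each coordinate and updates the weights sequentially. For the splitting used in unmixing, the condition in [1, Lemma 3] is $\rho>3L$. With simultaneous weights, the algorithm is a special case of the splitting methods of Dao, Pham and Tung [10] and of Alcantara, Lee and Takeda [11]. The best earlier condition known to us follows from [11, Theorem 3.5]. It is $\rho>\max\{L,2\ell\}$, where $\ell$ is the weak convexity modulus of the data term. That result also permits a nonconvex proximal term. We get below $L$ by using the convexity of the constraint.

Several of our tools come from elsewhere. Zhang and Luo [12] stabilize a nonconvex ADMM by centering a proximal term at an exponential average of the iterates; we use such an average as the point of linearization. Our Lyapunov functions are storage functions in the sense of Willems [13], built from inequalities of Zames–Falb type [14, 15]. Goujaud, Taylor and Dieuleveut [16] used cycles on roots of unity to disprove convergence of the heavy-ball method. The passage to convergence of the whole sequence adapts the Kurdyka–Łojasiewicz (KL) argument of [17].

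## 3 Convergence analysis of linearized ADMM with averaged reweighting

We first list some regularizers and describe the algorithm for (1). We then state the results for a more general problem.

### 3.1 Concave regularizers and their weights

The weights are the partial derivatives of $\varphi$. For $\varepsilon,\varepsilon'>0$, each function below is concave and bounded below on $\{\mathbf X\ge0\}$, and is analytic on a neighborhood of that set.

#### 3.1.1 Separable sparsity

The log-sum regularizer $\sum_{ij}\log(X_{ij}+\varepsilon)$ gives the weights $1/(X_{ij}+\varepsilon)$. Its curvature reaches $\varepsilon^{-2}$, so conditions on $\rho$ that involve this curvature are restrictive. Another example is $\sum_{ij}\arctan(X_{ij}/\varepsilon)$.

#### 3.1.2 Collaborative and double reweighted sparsity

The function $\sum_i\log(\varepsilon+\sum_jX_{ij})$ gives one weight to each endmember. The function

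$$\sum_i\log\Big(\varepsilon'+\sum_j\log(1+X_{ij}/\varepsilon)\Big)$$

gives the product of $1/(X_{ij}+\varepsilon)$ and an endmember weight, in the spirit of [18].

The related weights $w_{ij}=1/[(X_{ij}+\varepsilon)(\sum_kX_{ik}+\varepsilon')]$ in [1, Eq. (6)] are not a gradient, because $\partial w_{i1}/\partial X_{i2}\ne\partial w_{i2}/\partial X_{i1}$ when $X_{i1}\ne X_{i2}$. We make no claim about that rule.

### 3.2 Reweighted ADMM with a running average

Algorithm 1 evaluates the weights at an average $\mathbf V$ of the past abundances. For $\theta=1$ we have $\mathbf V=\mathbf X$, and it is the usual reweighted ADMM [1, Algorithm 1].

**Algorithm 1** ADMM with averaged reweighting

**Input:** $\mathbf M$, $\mathbf S$, parameters $\rho>0$ and $\theta\in(0,1]$, and initial values $\mathbf V\ge0$, $\mathbf Y$, $\mathbf P$.

Repeat:

1. $\mathbf X\leftarrow\max\{\mathbf Y-(\mathbf P+\mu\nabla\varphi(\mathbf V))/\rho,\ 0\}$
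2. $\mathbf V\leftarrow(1-\theta)\mathbf V+\theta\mathbf X$
3. $\mathbf Y\leftarrow(\mathbf S^\top\mathbf S+\rho\mathbf I)^{-1}(\mathbf S^\top\mathbf M+\rho\mathbf X+\mathbf P)$
4. $\mathbf P\leftarrow\mathbf P+\rho(\mathbf X-\mathbf Y)$

### 3.3 Convergence and the exact threshold

We absorb $\mu$ into $\varphi$ and consider the finite-dimensional problem

$$\min_{\mathbf x}\ F(\mathbf x):=f(\mathbf A\mathbf x)+\varphi(\mathbf x)+h(\mathbf x),\tag{2}$$

where $\mathbf x=(\mathbf x_1,\dots,\mathbf x_J)$ and $\mathbf A=(\mathbf A_1,\dots,\mathbf A_J)$ are divided into blocks. Start from any $\mathbf v^{(0)}\in\operatorname{dom}h$ and any $\mathbf y^{(0)},\mathbf p^{(0)}$. Iteration $t\ge1$ first computes, for $j=1,\dots,J$ in turn,

$$\begin{aligned}
\mathbf w_j^{(t)}&=\nabla_j\varphi(\mathbf v_{<j}^{(t)},\mathbf v_{\ge j}^{(t-1)}),\\
\mathbf x_j^{(t)}&=\arg\min_{\mathbf x_j}\ \langle\mathbf w_j^{(t)},\mathbf x_j\rangle+h_j(\mathbf x_j)+\langle\mathbf p^{(t-1)},\mathbf A_j\mathbf x_j\rangle+\tfrac\rho2\|\mathbf A_j\mathbf x_j-\mathbf y^{(t-1)}\|^2,\\
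\mathbf v_j^{(t)}&=(1-\theta)\mathbf v_j^{(t-1)}+\theta\mathbf x_j^{(t)},
\end{aligned}\tag{3}$$

and then

$$\begin{aligned}
\mathbf y^{(t)}&=\arg\min_{\mathbf y}\ f(\mathbf y)-\langle\mathbf p^{(t-1)},\mathbf y\rangle+\tfrac\rho2\|\mathbf A\mathbf x^{(t)}-\mathbf y\|^2,\\
\mathbf p^{(t)}&=\mathbf p^{(t-1)}+\rho(\mathbf A\mathbf x^{(t)}-\mathbf y^{(t)}).
\end{aligned}\tag{4}$$

**Assumption 1.**

1. $f$ is differentiable, and $f+\frac\ell2\|\cdot\|^2$ and $\frac L2\|\cdot\|^2-f$ are convex, where $\ell\ge0$ and $L>0$.
2. $h(\mathbf x)=\sum_jh_j(\mathbf x_j)$ with each $h_j$ proper, closed and convex. The matrix $\mathbf A^\top\mathbf A$ is block diagonal and positive definite.
3. $\varphi$ is $C^1$ on a neighborhood of the closure of $\operatorname{dom}h$. On $\operatorname{dom}h$ it is concave in each block separately.
4. $F$ is coercive.

Then $\nabla f$ is Lipschitz, and all subproblems have unique solutions when $\rho>\ell$. We call $(\mathbf x,\mathbf y,\mathbf p)$ *stationary* if

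$$\mathbf y=\mathbf A\mathbf x,\qquad\mathbf p=\nabla f(\mathbf y),\qquad0\in\mathbf A^\top\mathbf p+\nabla\varphi(\mathbf x)+\partial h(\mathbf x)=\partial F(\mathbf x).$$

Algorithm 1 is the case $J=1$, $\mathbf A=\mathbf I$, with $h$ the indicator of the nonnegative orthant. Scalar blocks and $\theta=1$ give the sequential scheme of [1, Proposition 1].

That proposition uses a constraint $\mathbf A\mathbf x+\mathbf B\mathbf y=0$ with $\mathbf B$ injective and $\operatorname{Im}\mathbf A\subseteq\operatorname{Im}\mathbf B$. To reduce it to our form, write $\mathbf B=-\mathbf U\mathbf T$ with $\mathbf U^\top\mathbf U=\mathbf I$ and $\mathbf T$ invertible, and replace $(\mathbf A,\mathbf y,\mathbf p,f)$ by $(\mathbf U^\top\mathbf A,\mathbf T\mathbf y,\mathbf U^\top\mathbf p,f\circ\mathbf T^{-1})$. Coercivity and continuity of $\nabla\varphi$ are not listed in [1]. We state them to ensure that limit points exist and that the weights pass to the limit.

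Define

$$\kappa=\frac1\theta-\frac12,\qquad q_\theta=\frac{\kappa+\sqrt{\kappa^2+4}}2 .\tag{5}$$

Thus $1+\kappa q-q^2>0$ for $0\le q<q_\theta$, and $q_1=(1+\sqrt{17})/4$.

Equation (4) gives $\mathbf p^{(t)}=\nabla f(\mathbf y^{(t)})$ for $t\ge1$. After discarding one iteration, we may assume this for $t=0$ as well. We do so in the lemmas, all of which use Assumption 1.

**Lemma 1.** For $t\geq1$, put $\mathbf r^{(t)}=\mathbf p^{(t)}+\rho(\mathbf y^{(t)}-\mathbf y^{(t-1)})$ and $\mathbf n^{(t)}=-\mathbf w^{(t)}-\mathbf A^\top\mathbf r^{(t)}$. Then $\mathbf n^{(t)}\in\partial h(\mathbf x^{(t)})$, so that

$$s_t:=h(\mathbf v^{(t-1)})-h(\mathbf x^{(t)})-\langle\mathbf n^{(t)},\mathbf v^{(t-1)}-\mathbf x^{(t)}\rangle\ge0.$$

Moreover,

$$(\varphi+h)(\mathbf v^{(t)})-(\varphi+h)(\mathbf v^{(t-1)})\le-\langle\mathbf r^{(t)},\mathbf A(\mathbf v^{(t)}-\mathbf v^{(t-1)})\rangle-\theta s_t.\tag{6}$$

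The main task is to control the inner product in (6) using only $f$. We say that the iteration *has a storage* if there are numbers $W_t\in\mathbb R$ and $\delta_t\ge0$, and a constant $C$, such that for all $t\ge2$

$$W_t-W_{t-1}+\delta_t^2\le\langle\mathbf r^{(t)},\mathbf A(\mathbf v^{(t)}-\mathbf v^{(t-1)})\rangle,\tag{S1}$$

$$f(\mathbf A\mathbf v^{(t)})\le W_t\le f(\mathbf A\mathbf v^{(t)})+C\delta_t^2,\tag{S2}$$

$$\|\mathbf y^{(t)}-\mathbf y^{(t-1)}\|+\|\mathbf p^{(t)}-\mathbf p^{(t-1)}\|+\|\mathbf A(\mathbf v^{(t)}-\mathbf v^{(t-1)})\|\le C\delta_t.\tag{S3}$$

**Lemma 2.** If $\theta<1$, $\ell=0$ and $\rho>L/q_\theta$, the iteration has a storage.

**Lemma 3.** If $\theta=1$ and $\rho>\max\{2\ell,L/q_1\}$, the iteration has a storage.

**Lemma 4.** Suppose the iteration has a storage, and put $E_t=(\varphi+h)(\mathbf v^{(t)})+W_t$. Then

$$E_{t-1}-E_t\ge\delta_t^2+\theta s_t\qquad(t\ge2).\tag{7}$$

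The iterates are bounded, and $E_t$ and $F(\mathbf x^{(t)})$ have a common finite limit $E_*$. Every limit point is stationary and has objective value $E_*$. If $\nabla\varphi$ is locally Lipschitz, there is a constant $C'$ such that, for $t\geq 2$,

$$\operatorname{dist}(0,\partial F(\mathbf x^{(t)}))\le C'\delta_t,\qquad E_t\le F(\mathbf x^{(t)})+C'(\delta_t^2+s_t).\tag{8}$$

**Lemma 5.** If the iteration has a storage, $\nabla\varphi$ is locally Lipschitz and $F$ is a KL function, then $\sum_t\delta_t<\infty$.

These lemmas give the main result.

**Proposition 1 (convergence).** Let Assumption 1 hold, and suppose that $\theta=1$ or $\ell=0$. If

$$\rho>\max\{2\ell,\ L/q_\theta\},\tag{9}$$

then the following statements hold for every initial point.

1. The sequence $(\mathbf x^{(t)},\mathbf y^{(t)},\mathbf p^{(t)})$ is bounded, its increments are square summable, and all its limit points are stationary. The values $F(\mathbf x^{(t)})$ converge.
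2. If $\nabla\varphi$ is locally Lipschitz, then $\min_{1\le t\le T}\operatorname{dist}(0,\partial F(\mathbf x^{(t)}))=o(T^{-1/2})$.
3. If in addition $F$ is a KL function, the sequence has finite length and converges to one stationary point.

For the algorithm of [1], condition (9) reads

$$\rho>\max\Big\{2\ell,\ \frac{\sqrt{17}-1}4L\Big\}.$$

For convex $f$ and any $\theta$, it reads

$$\frac L\rho-\frac\rho L<\frac1\theta-\frac12 .$$

Neither term in (9) can be lowered.

**Proposition 2 (sharpness).** Let $\theta\in(0,1]$, $L>0$ and $\ell\ge0$.

1. If $0<\rho<L/q_\theta$, there is an instance of (1) with $B=D=N=1$, $\|\mathbf S\|_2^2\le L$ and an increasing concave $\varphi$ on which Algorithm 1 fails to converge. From a nonempty open set of initial points, the iterates approach a periodic orbit and $\mathbf X-\mathbf Y$ does not tend to zero.
2. If $0<\rho\le2\ell$, there is a scalar instance of (2) with an orbit of period two.

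Both instances satisfy Assumption 1, with $\varphi'$ Lipschitz and $F$ semialgebraic, hence KL.

The propositions leave open the boundary value $\rho=L/q_\theta$, and the exact threshold when both $\ell>0$ and $\theta<1$. The latter case does not arise in (1).

**Corollary 1 (every penalty parameter).** Let Assumption 1 hold with $\ell=0$. Choose any $\rho>0$ and put $\theta=\rho/(\rho+L)$. Then the conclusions of Proposition 1 hold. If moreover $\mathbf y^{(0)}=\mathbf A\mathbf v^{(0)}$ and $\mathbf p^{(0)}=\nabla f(\mathbf y^{(0)})$, then, with $F_{\rm gap}=F(\mathbf v^{(0)})-\min F$,

$$\begin{aligned}
\rho^2\sum_{t\ge1}\big(\|\mathbf A\mathbf x^{(t)}-\mathbf y^{(t)}\|^2+\|\mathbf y^{(t)}-\mathbf y^{(t-1)}\|^2\big)&\le4(L+\rho)F_{\rm gap},\\
\rho\sum_{t\ge1}\|\mathbf A(\mathbf v^{(t)}-\mathbf v^{(t-1)})\|^2&\le3F_{\rm gap}.
\end{aligned}\tag{10}$$

To apply these results to unmixing, let $\mathbf S$ be nonnegative with no zero column, and take any regularizer from Section 3.1. The data term is coercive on the orthant, so $F$ is coercive. Also, $F$ is subanalytic and continuous on its closed domain, so it is a KL function by [19, Theorem 3.1]. Hence, for every $\rho>0$, the whole sequence generated by Algorithm 1 with $\theta=\rho/(\rho+\|\mathbf S\|_2^2)$ converges to a stationary point.

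## 4 Proofs of lemmas and propositions

We write $x_t$ for $\mathbf x^{(t)}$, and likewise for the other sequences. The backward difference is $\Delta\xi_t=\xi_t-\xi_{t-1}$, and an omitted index means $t$.

Dividing $f,\varphi,h,\mathbf p,\ell,L$ by $\rho$ leaves the primal iterates unchanged, so we take $\rho=1$ throughout. With $a_t=\Delta y_t$, $b_t=\Delta p_t$, $z_t=\mathbf Av_t$ and $\sigma=1/\theta-1$, the updates give

$$p_t=\nabla f(y_t),\qquad r_t=p_t+a_t,\qquad z_t+\sigma\Delta z_t=\mathbf Ax_t=y_t+b_t\qquad(t\ge1).\tag{11}$$

Note that $\kappa=\sigma+\frac12$.

### 4.1 Proof of Lemma 1

*Proof.* Since $\mathbf A_i^\top\mathbf A_j=0$ for $i\ne j$, the optimality conditions in (3) combine to give

$$-w_t-\mathbf A^\top(p_{t-1}+\mathbf Ax_t-y_{t-1})\in\partial h(x_t).$$

The vector in parentheses is $r_t$, so $n_t\in\partial h(x_t)$.

The set $\operatorname{dom}h$ is a product of convex sets, so it contains every point at which (3) evaluates the weights. Apply the tangent inequality for $\varphi$ to each block in turn and add. This gives $\Delta\varphi(v_t)\le\langle w_t,\Delta v_t\rangle$. Convexity of $h$ gives

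$$\Delta h(v_t)\le\theta\big(h(x_t)-h(v_{t-1})\big)=\langle n_t,\Delta v_t\rangle-\theta s_t .$$

The sum of these two inequalities is (6). □

### 4.2 Proof of Lemma 2

*Proof.* Here $\sigma>0$. Fix $q\in(L,q_\theta)$ and put $\chi=1+\kappa q-q^2>0$.

*Averaged variables.* Set $\bar y_0=z_0$ and $\bar p_0=p_0$. For $t\ge1$, set

$$\bar y_t=(1-\theta)\bar y_{t-1}+\theta y_t,\qquad\bar p_t=(1-\theta)\bar p_{t-1}+\theta p_t.$$

For $t\ge0$, define

$$\alpha_t=\frac{y_t-\bar y_t}\sigma,\quad\beta_t=\frac{p_t-\bar p_t}\sigma,\quad\gamma_t=\alpha_t-\frac{\beta_t}q,\quad u_t=y_t-\frac{p_t}q,\quad\bar u_t=\bar y_t-\frac{\bar p_t}q .$$

For $t\ge1$ we have $\alpha=\Delta\bar y$, $\beta=\Delta\bar p$ and $\gamma=\Delta\bar u$. Therefore

$$a=\alpha+\sigma\Delta\alpha,\qquad b=\beta+\sigma\Delta\beta.\tag{12}$$

It follows that $\bar y+\beta$ satisfies the same recursion as $z$ in (11). The two sequences agree at $t=0$ because $\beta_0=0$. Thus

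$$z=\bar y+\beta,\qquad\Delta z=\alpha+\Delta\beta.\tag{13}$$

*An identity.* We have

$$\langle r,\Delta z\rangle=\langle p,\gamma\rangle+\tfrac1q\langle p,\beta\rangle+\langle p,\Delta\beta\rangle+\langle a,\Delta z\rangle.$$

Using $p=\bar p+\sigma\beta$ and $2\langle\xi,\Delta\xi\rangle=\Delta\|\xi\|^2+\|\Delta\xi\|^2$, we obtain

$$\begin{aligned}
\langle p,\beta\rangle&=\tfrac12\Delta\|\bar p\|^2+\kappa\|\beta\|^2,\\
\langle p,\Delta\beta\rangle&=\Delta\langle\bar p,\beta\rangle-\|\beta\|^2+\tfrac{1+\sigma}2\big(\Delta\|\beta\|^2+\|\Delta\beta\|^2\big),\\
\langle a,\Delta z\rangle&=\|\alpha\|^2+\langle\alpha,\Delta\beta\rangle+\tfrac\sigma2\big(\Delta\|\alpha\|^2+\|\Delta\alpha\|^2\big)+\sigma\langle\Delta\alpha,\Delta\beta\rangle.
\end{aligned}$$

Substitute $\alpha=\gamma+\beta/q$ in the first two terms of the last line and collect terms. The result is

$$\langle r,\Delta z\rangle=\langle p,\gamma\rangle+\tfrac2q\langle\gamma,\beta\rangle+\Delta R+Q,\tag{14}$$

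where

$$\begin{aligned}
R&=\tfrac1{2q}\|\bar p\|^2+\langle\bar p,\beta\rangle+\tfrac12\big(1+\sigma+\tfrac1q\big)\|\beta\|^2+\tfrac\sigma2\|\alpha\|^2,\\
Q&=\tfrac\chi{q^2}\|\beta\|^2+\tfrac12\|\gamma\|^2+\tfrac12\|\gamma+\Delta\beta\|^2+\tfrac1{2q}\|\Delta\beta\|^2+\tfrac\sigma2\|\Delta\alpha+\Delta\beta\|^2 .
\end{aligned}$$

*The two inner products in (14).* Define

$$\psi(u)=\sup_e\big\{f(u+e)-\tfrac q2\|e\|^2\big\}.$$

This function is finite because $q>L$, and it is convex as a supremum of convex functions. The expression in braces is concave in $e$. For $u=u_t$ it is stationary at $e=p_t/q$, so $\psi(u_t)=f(y_t)-\|p_t\|^2/(2q)$.

For arbitrary $u$, write $e=p_t/q+e'$ and use $0\le f(y)-f(y_t)-\langle p_t,y-y_t\rangle\le\frac L2\|y-y_t\|^2$. Maximizing over $e'$ gives

$$0\le\psi(u)-\psi(u_t)-\langle p_t,u-u_t\rangle\le\frac{qL}{2(q-L)}\|u-u_t\|^2 .\tag{15}$$

In particular, $p_t\in\partial\psi(u_t)$. Hence

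$$\Delta\psi(\bar u_t)\le\theta\big(\psi(u_t)-\psi(\bar u_{t-1})\big)\le\theta\langle p_t,u_t-\bar u_{t-1}\rangle=\langle p,\gamma\rangle.\tag{16}$$

Let $\psi^*$ be the convex conjugate, and put

$$G_t=\psi(\bar u_t)+\psi^*(\bar p_t)-\langle\bar u_t,\bar p_t\rangle\ge0.$$

This is finite because $\bar p_t$ is a convex combination of $p_0,\dots,p_t$. Convexity of $\psi$ and $\psi^*$, together with $\psi(u_t)+\psi^*(p_t)=\langle u_t,p_t\rangle$, gives

$$G_t\le(1-\theta)G_{t-1}+\theta(1-\theta)\langle u_t-\bar u_{t-1},p_t-\bar p_{t-1}\rangle=(1-\theta)G_{t-1}+\sigma\langle\gamma,\beta\rangle .$$

Equivalently,

$$\langle\gamma,\beta\rangle\ge\theta\Delta G+\tfrac\theta\sigma G.\tag{17}$$

*The storage.* Set

$$W=\psi(\bar u)+R+\tfrac{2\theta}qG,\qquad\delta^2=Q+\tfrac{2\theta}{q\sigma}G .$$

Equations (14), (16) and (17) prove (S1) for all $t\ge1$. The form $Q$ is positive definite in $(\alpha,\beta,\Delta\alpha,\Delta\beta)$, so (12) and (13) prove (S3).

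For (S2), use $z-\bar u=\bar p/q+\beta$ to write

$$W=\Big[\psi(\bar u)+\tfrac q2\|z-\bar u\|^2\Big]+\tfrac12\big(\tfrac12+\tfrac\chi q\big)\|\beta\|^2+\tfrac\sigma2\|\alpha\|^2+\tfrac{2\theta}qG .$$

The bracket is at least $f(z)$ by the definition of $\psi$. The remaining terms are nonnegative and $O(\delta^2)$.

It remains to bound the bracket from above. Both $\bar u-u$ and $z-y$ are $O(\delta)$, and $z-\bar u=p/q+(z-y)-(\bar u-u)$. Expanding the square and using (15), we find that the bracket equals

$$f(y)+\langle p,z-y\rangle+O(\delta^2).$$

By convexity of $f$, this is at most $f(z)+O(\delta^2)$. All the constants are independent of $t$, so (S2) holds for $t\geq1$. □

### 4.3 Proof of Lemma 3

*Proof.* Here $\ell<\frac12$, $L<q_1$ and $z=y+b$. Put

$$q=\max\{L,1\},\qquad K=q+\tfrac12,\qquad\chi=1+\tfrac q2-q^2>0.$$

In this proof, define $\beta=(b+a/2)/K$ and $\alpha=a-\beta$, so that

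$$a=\alpha+\beta,\qquad b=q\beta-\alpha/2 .$$

A prime denotes the index $t-1$, where $t\ge2$.

*Three inequalities.* The function $g=f+\frac14\|\cdot\|^2$ is convex with a $K$-Lipschitz gradient, and $\Delta\nabla g(y_t)=K\beta$. By [20, Theorem 2.1.5], such a function satisfies

$$g(y_i)\ge g(y_k)+\langle\nabla g(y_k),y_i-y_k\rangle+\tfrac1{2K}\|\nabla g(y_i)-\nabla g(y_k)\|^2 .\tag{18}$$

Taking $(i,k)=(t-1,t)$ gives

$$\langle p,a\rangle\ge\Delta f(y_t)+\tfrac K2\|\beta\|^2-\tfrac14\|a\|^2.\tag{19}$$

Adding (18) for the pairs $(t-2,t)$, $(t,t-1)$ and $(t-1,t-2)$ gives

$$Z:=\langle\alpha,\beta\rangle+\langle\alpha',\beta\rangle+\langle\alpha',\beta'\rangle\ge0.\tag{20}$$

The convex function $f+\frac\ell2\|\cdot\|^2$ has a $(q+\ell)$-Lipschitz gradient. Cocoercivity gives $\langle b+\ell a,qa-b\rangle\ge0$, which is

$$\langle\alpha,\beta\rangle\ge c_0\|\alpha\|^2,\qquad c_0=\frac{1/2-\ell}{q+\ell}>0.\tag{21}$$

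The same inequality holds for $(\alpha',\beta')$.

*The storage.* Since $\Delta z=a+b-b'$,

$$\langle r,\Delta z\rangle=\langle p,a\rangle+\Delta\langle p,b\rangle+\|a\|^2+\langle a,b\rangle-\langle a+b,b'\rangle .$$

By (19), this is at least $\Delta\big(f(y)+\langle p,b\rangle\big)+H$, where

$$\begin{aligned}
H={}&\tfrac14\|\alpha\|^2+(q+1)\langle\alpha,\beta\rangle+\big(1+\tfrac{3q}2\big)\|\beta\|^2\\
&+\tfrac14\langle\alpha,\alpha'\rangle-\tfrac q2\langle\alpha,\beta'\rangle+\tfrac{q+1}2\langle\alpha',\beta\rangle-q(q+1)\langle\beta,\beta'\rangle .
\end{aligned}$$

Comparing coefficients shows that

$$H=\Delta\Big(\tfrac18\|\alpha\|^2+\tfrac{q(q+1)}2\|\beta\|^2\Big)+Q+\tfrac12Z+\tfrac{q+1}2\langle\alpha,\beta\rangle+\tfrac{q-1}2\langle\alpha',\beta'\rangle,$$

where

$$Q=\chi\|\beta\|^2+\tfrac q2\|\beta-\beta'\|^2+\tfrac18\|\alpha+\alpha'+2q(\beta-\beta')\|^2 .$$

By (20), (21) and $q\ge1$, inequality (S1) holds with

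$$W=f(y)+\langle p,b\rangle+\tfrac18\|\alpha\|^2+\tfrac{q(q+1)}2\|\beta\|^2,\qquad\delta^2=Q+c_0\|\alpha\|^2 .$$

The form $\delta^2$ is positive definite in $(\alpha,\beta,\alpha',\beta')$, which gives (S3). Smoothness of $f$ gives

$$|W-f(z)|\le C(\|a\|^2+\|b\|^2),\tag{22}$$

and hence the upper bound in (S2).

*The lower bound.* The proofs of (S1) and (22) used only $p=\nabla f(y)$ and $z=y+b$. Fix $t$, and form an auxiliary continuation by applying (4) with $x_k=x_t$ for all $k>t$. Along this continuation $\Delta z_k=0$, so $W_k$ is nonincreasing by (S1).

We also have $a_k+b_k=b_{k-1}$ and $\langle a_k,b_k\rangle\ge-\ell\|a_k\|^2$. Thus

$$\|b_{k-1}\|^2\ge\|b_k\|^2+(1-2\ell)\|a_k\|^2 .$$

It follows that $a_k\to0$, and then $b_k\to0$ because $\nabla f$ is Lipschitz. By (22), $W_k\to f(z_t)$. Therefore $W_t\ge f(z_t)$. □

### 4.4 Proof of Lemma 4

*Proof.* Adding (6) and (S1) gives (7). By (S2), $F(v_t)\le E_t\le E_1$ for $t\ge2$. Since $F$ is closed and coercive, $v_t$ is bounded and $E_t$ has a finite limit $E_*$. Hence $\sum_t(\delta_t^2+s_t)<\infty$.

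Since $\mathbf A$ is injective, (S3) gives

$$x_t-v_{t-1}=\Delta v_t/\theta=O(\delta_t),\qquad x_t-v_t=O(\delta_t),\qquad\mathbf Ax_t-y_t=O(\delta_t).\tag{23}$$

Thus $x_t$, $y_t$ and $p_t$ are bounded. The points at which (3) evaluates $\nabla\varphi$ lie within $O(\delta_t)$ of $x_t$. All these points lie in a compact convex subset of the closure of $\operatorname{dom}h$, on which $\nabla\varphi$ is uniformly continuous.

Put $\Phi=f(\mathbf A\,\cdot)+\varphi$. By Lemma 1,

$$d_t:=\nabla\Phi(x_t)+n_t=\mathbf A^\top\big(\nabla f(\mathbf Ax_t)-\nabla f(y_t)-a_t\big)+\nabla\varphi(x_t)-w_t$$

belongs to $\partial F(x_t)$. It tends to zero, and so $n_t$ is bounded. Since $\partial h$ has a closed graph, every limit point is stationary.

Convexity of $h$ and $v_t-x_t=(1-\theta)(v_{t-1}-x_t)$ give

$$0\le h(v_t)-h(x_t)-\langle n_t,v_t-x_t\rangle\le(1-\theta)s_t .\tag{24}$$

Consequently $F(v_t)-F(x_t)\to0$, and (S2) gives $F(x_t)\to E_*$. Suppose that $x_t\to x_*$ along a subsequence. The inequality $h(x_*)\ge h(x_t)+\langle n_t,x_*-x_t\rangle$ and lower semicontinuity give $h(x_t)\to h(x_*)$ along it. Thus $F(x_*)=E_*$.

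If $\nabla\varphi$ is locally Lipschitz, it is Lipschitz on the compact set above, so $d_t=O(\delta_t)$. Then (24) yields

$$F(v_t)-F(x_t)\le\langle d_t,v_t-x_t\rangle+O(\delta_t^2)+s_t=O(\delta_t^2)+s_t.$$

Together with (S2), this proves (8). □

### 4.5 Proof of Lemma 5

*Proof.* The set $\Omega$ of limit points of $x_t$ is compact, and $F=E_*$ on it. We use the uniform KL property [17, Lemma 6]. It provides $\epsilon>0$ and a continuous concave function $k:[0,\epsilon)\to[0,\infty)$, with $k(0)=0$ and a positive continuous derivative on $(0,\epsilon)$, such that

$$k'(F(x)-E_*)\operatorname{dist}(0,\partial F(x))\ge1$$

whenever $\operatorname{dist}(x,\Omega)<\epsilon$ and $0<F(x)-E_*<\epsilon$.

Put $e_t=E_t-E_*\ge0$ and $\eta_t=(e_{t-1}-e_t)^{1/2}\ge\delta_t$. By (7) and (8), there is $C_1>0$ such that

$$e_{t-1}\le F(x_t)-E_*+C_1\eta_t^2,\qquad\operatorname{dist}(0,\partial F(x_t))\le C_1\eta_t.$$

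Take a large $t$ with $\eta_t>0$. If $e_{t-1}\le2C_1\eta_t^2$, then

$$\eta_t\le\sqrt{2C_1}\,\frac{e_{t-1}-e_t}{\sqrt{e_{t-1}}}\le2\sqrt{2C_1}\big(\sqrt{e_{t-1}}-\sqrt{e_t}\big).$$

Otherwise $F(x_t)-E_*>e_{t-1}/2$, and the KL inequality gives $C_1\eta_tk'(e_{t-1}/2)\ge1$. By concavity of $k$,

$$\eta_t\le C_1k'(e_{t-1}/2)(e_{t-1}-e_t)\le2C_1\big(k(e_{t-1}/2)-k(e_t/2)\big).$$

Both upper bounds are nonnegative terms of convergent telescoping series. Hence $\sum_t\delta_t\le\sum_t\eta_t<\infty$. □

### 4.6 Proofs of Proposition 1 and Corollary 1

*Proof of Proposition 1.* Lemma 2 or Lemma 3 provides a storage. By (S3) and (23), the increments of $(x_t,y_t,p_t)$ are $O(\delta_t+\delta_{t-1})$. Statement 1 now follows from Lemma 4, and statement 3 from Lemma 5. Statement 2 follows from (8), because $\sum_{T/2\le t\le T}\delta_t^2\to0$. □

*Proof of Corollary 1.* With $\rho=1$ we have $\sigma=L$ and $q_\theta>\kappa>L$, so (9) holds.

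Use the notation of Section 4.2. The stated initialization gives $\alpha_0=\beta_0=0$, $G_0=0$ and $W_0=f(z_0)$. Summing (6) and (S1) from $t=1$ and using (S2) gives $\sum_{t\ge1}Q_t\le F_{\rm gap}$. By (12) and (13),

$$a+b=\gamma+(1+1/q)\beta+\sigma(\Delta\alpha+\Delta\beta),\qquad\Delta z=(\gamma+\Delta\beta)+\beta/q .$$

Since $\langle a,b\rangle\ge0$, the Cauchy–Schwarz inequality gives

$$\|a\|^2+\|b\|^2\le\Big(2+\frac{(1+q)^2}\chi+2L\Big)Q,\qquad\|\Delta z\|^2\le\Big(2+\frac1\chi\Big)Q .$$

Sum over $t$ and let $q\downarrow L$, so that $\chi\to1+L/2$. The limits of the two constants are at most $4(1+L)$ and $3$. Restoring $\rho$ gives (10). □

### 4.7 Proof of Proposition 2

*Proof.* In both parts $\mathbf A=1$ and $h$ is the indicator of $[0,\infty)$. The first update is

$$x_{t+1}=\max\{y_t-p_t-\varphi'(v_t),\,0\}.\tag{25}$$

*Part 1.* We prescribe a sinusoidal orbit and then construct a regularizer that produces it.

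We have $L>q_\theta$ and $q_\theta-1/q_\theta=\kappa$. We can therefore choose $\lambda\in(q_\theta,L]$ such that $\tau:=\lambda-1/\lambda-\kappa$ lies in $(0,1)$. For an integer $m\ge3$, put

$$\omega=\frac{2\pi}m,\qquad d=1-e^{-i\omega},\qquad\Gamma=e^{i\omega}\,\frac{(\lambda+d)(1+\sigma d)}{1+\lambda d}.$$

As $m\to\infty$,

$$\nu:=\arg\Gamma=\omega\big(1+1/\lambda+\sigma-\lambda\big)+O(\omega^2)=\omega\big(\tfrac12-\tau\big)+O(\omega^2).$$

Fix $m$ so large that $|\nu|<\omega/2$, and set $\xi=\omega/4-\nu/2$. Then $\xi$ and $\xi+\nu$ both lie in $(0,\omega/2)$.

With $\zeta_t=e^{i(\omega t+\xi)}$, define

$$\begin{aligned}
v_t&=c_v+\operatorname{Re}\zeta_t,&x_t&=c_v+\operatorname{Re}\big[(1+\sigma d)\zeta_t\big],\\
y_t&=c_v+\operatorname{Re}\Big[\frac{1+\sigma d}{1+\lambda d}\,\zeta_t\Big],&p_t&=-c_w+\lambda(y_t-c_v).
\end{aligned}$$

Here $c_w>|\Gamma|$, and $c_v$ is large enough to make all $x_t$ and $v_t$ positive. Let $f(y)=\frac\lambda2(y-c_v-c_w/\lambda)^2$, which is a data term of the form (1) with $\mathbf S=\sqrt\lambda$.

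Since $\Delta\zeta_t=d\zeta_t$, we have $p_t=f'(y_t)$ and $v_t+\sigma\Delta v_t=x_t=y_t+\Delta p_t$. Thus the averaging step and (4) hold. The remaining update (25) holds provided that

$$\varphi'(v_t)=y_t-p_t-x_{t+1}=c_w-|\Gamma|\cos(\omega t+\xi+\nu).\tag{26}$$

For distinct $s,t\in\{0,\dots,m-1\}$,

$$\cos(\omega t+\phi)-\cos(\omega s+\phi)=-2\sin\Big(\frac{\omega(t+s)}2+\phi\Big)\sin\frac{\omega(t-s)}2 .$$

This expression has no zero for $\phi\in(0,\omega/2)$, so it has the same sign at $\phi=\xi$ and at $\phi=\xi+\nu$. Hence $v_0,\dots,v_{m-1}$ are distinct, and (26) assigns to them positive values that strictly decrease as $v_t$ increases.

Interpolate these values by a positive, nonincreasing, continuous and piecewise linear function $\varphi'$. Choose it to be constant near each $v_t$ and on the two unbounded pieces. Its primitive $\varphi$ is increasing, concave and piecewise quadratic. The resulting $F$ is coercive and semialgebraic, and the prescribed sequence is a periodic orbit. On this orbit, $x_t-y_t=\Delta p_t$ is a nonzero sinusoid.

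Finally, perturb the initial point. While the perturbation stays small, the weights are unchanged and the constraint in (25) is inactive. The deviations from the orbit then satisfy

$$\tilde y_{t+1}=\frac{\tilde y_t}{1+\lambda},\qquad\tilde p_{t+1}=\lambda\tilde y_{t+1},\qquad\tilde v_{t+1}=(1-\theta)\tilde v_t+\theta(\tilde y_t-\tilde p_t).$$

The eigenvalues of this recursion are $1/(1+\lambda)$, $0$ and $1-\theta$. All sufficiently small perturbations therefore stay small and tend to zero. This proves part 1.

*Part 2.* Now $\ell\ge\frac12$. Let $f(y)=-y^2/4$ on $[-1,1]$, continued affinely on both sides as a $C^1$ function, and let $\varphi(x)=2x$. Since $f'\ge-\frac12$, the semialgebraic function $F$ is coercive, and Assumption 1 holds. The sequence

$$x_t=v_t=0,\qquad y_t=(-1)^t,\qquad p_t=-\tfrac12(-1)^t$$

satisfies (11) and (25). The $y$-subproblem is strongly convex for this $f$, so the sequence is an orbit of (3)–(4). □

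**Remark.** Failure without averaging also occurs for the log-sum regularizer. Take $\rho=\theta=1$, $f(y)=\frac\lambda2(y-c)^2$ with $\lambda>(1+\sqrt5)/2$, and $\varphi(x)=\mu\log(x+\varepsilon)$ with $1+1/\lambda<\mu/\varepsilon^2<\lambda$. Then $F$ is strongly convex on $[0,\infty)$. Choose $c$ so that its minimizer $x_*$ is positive and small enough that $k:=\mu/(x_*+\varepsilon)^2>1+1/\lambda$.

At this point, the Jacobian of $(x_t,y_t)\mapsto(x_{t+1},y_{t+1})$ has trace $k+1/(1+\lambda)>0$ and determinant $k\lambda/(1+\lambda)>1$. Its characteristic polynomial takes the value $(\lambda-k)/(1+\lambda)>0$ at $1$. Both eigenvalues therefore have modulus greater than one. Since $x_*$ is the only stationary point, an orbit can converge only by reaching it exactly after finitely many steps. With $\theta=1/(1+\lambda)$, Corollary 1 shows that every orbit converges to it.
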